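# A Short Analysis of Max-Quantile Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the PAC problem of identifying the bandit arm with the largest λ-quantile. We give a short proof of the main guarantee of David and Shimkin for their Max-Q algorithm, with the algorithm and all constants unchanged. Correctness and sample complexity follow from a single event, whose probability is bounded by a binomial tail inequality. Correctness is proved for all parameter values. The bound on the expected sample size is proved under a condition that holds for every δ ≤ 6/7, and we show that without a condition it is false. We also give short proofs of the lower bound and of a corrected bound for the doubled algorithm.

## 1 Introduction

In a multi-armed bandit (MAB) problem, an agent draws rewards sequentially from a finite set $K$ of unknown distributions, called arms. In the pure exploration version, the agent must name a good arm after as few draws as possible. See [13] for an introduction to the subject.

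This paper concerns the variant in which arms are ranked by their upper λ-quantile. The agent must return, with probability at least $1-\delta$, an arm whose $(\lambda-\epsilon)$-quantile is at least the best λ-quantile. Its cost is the expected number of samples.

When arms are ranked by their means, PAC algorithms appear in [6, 11] and lower bounds in [12, 15]. Ranking by quantiles was studied in [17, 18], and the related max $k$-armed problem in [3]. The later works [10, 16] analyze other quantile algorithms, under other definitions of the gaps.

The closest work is that of David and Shimkin [4], who introduced the Max-Q algorithm and obtained a sample complexity bound carrying the factor λ. Their main theorem [4, Theorem 2] is our subject, and we know of no other proof of it. Their proof first bounds the running time, and then takes nested union bounds over time steps and sample counts. It treats correctness and sample complexity separately, each through a Bernstein bound for order statistics.

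Our proof compares all rewards with one threshold, the best quantile, and examines each unacceptable arm at one sample count. If the arm loses to the optimal arm at that count, it is neither sampled again nor returned. This removes the separate correctness argument, the union bounds over time, and all estimates at other quantiles.

The ingredients are known. The event we use has the form of the one in the textbook regret analysis [13, Theorem 7.1] of UCB [1], and a version of it appears in the sample complexity half of the proof in [4]. Deducing correctness from sample counts is an idea used for means in [11, 14]. The passage from order statistics to binomial counts is classical, and is used in [4, 10]. The simplification comes from observing that one such event proves the whole theorem.

The statement in [4] needs a qualification. It allows every $\delta\in(0,1)$, but its bound on the expectation can fail when $\delta$ is very close to 1 (Example 1). We prove that bound under a condition weaker than inequality (7) of [4], on which the original proof relies. For all parameter values, we prove correctness and a bound on the sample size that holds with probability at least $1-\delta$.

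Section 2 sets up the model. Section 3 proves the lower bound, which is not needed afterwards. Section 4 proves the main theorem and adapts the proof to the doubled algorithm. Section 5 gives counterexamples to the unqualified statements, and Section 6 concludes.

## 2 Model Definition

Each arm $k\in K$ has a stream of i.i.d. real rewards $X_{k,1},X_{k,2},\dots$ with an arbitrary distribution function $F_k$. The streams are independent, and sampling an arm reveals its next reward. An algorithm stops after an almost surely finite number $T$ of samples and returns an arm. We assume $|K|\ge2$, since the problem is trivial for one arm.

**Definition 1.** *For $0<\beta<1$, the β-quantile of arm $k$ is $Q_k(\beta)\triangleq\inf\{x: F_k(x)>1-\beta\}$.*

Thus $Q_k(\beta)\ge x$ if and only if $F_k(y)\le1-\beta$ for all $y<x$. In other words,

$$Q_k(\beta)\ge x\iff P(X_{k,1}\ge x)\ge\beta. \tag{1}$$

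Fix $0<\epsilon<\lambda<1$. Let $x^*\triangleq\max_kQ_k(\lambda)$, and label the arms so that arm 1 attains this maximum.

**Definition 2.** *Arm $k$ is* ϵ-optimal *if $Q_k(\lambda-\epsilon)\ge x^*$, and* bad *otherwise. An algorithm is* (ϵ, δ)-correct *if, whatever the distributions, it returns an ϵ-optimal arm with probability at least $1-\delta$.*

Put

$$p_k\triangleq P(X_{k,1}\ge x^*),\qquad \Delta_k\triangleq\lambda-p_k\le\lambda .$$

This is the gap $\sup_{x<x^*}F_k(x)-(1-\lambda)$ of [4]. By Equation (1), $p_1\ge\lambda$, and arm $k$ is bad exactly when $\Delta_k>\epsilon$.

We write $\mathrm{kl}(p,q)\triangleq p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$.

## 3 Lower Bound

We begin with the benchmark for the upper bounds. The following statement contains [4, Theorem 1], which asserts the existence of hard distributions for a smaller range of parameters.

**Theorem 1.** *Let $0<\delta\le1/4$, and choose any numbers $\Delta_k\in(\epsilon,\lambda)$, $k\ne1$. There are continuous distributions with these gaps on which every (ϵ, δ)-correct algorithm satisfies*

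$$E[T]\ge\sum_{k\ne1}\frac{\lambda(1-\lambda)}{2\max(\epsilon,\Delta_k)^2}\ln\frac1{2.4\delta}. \tag{2}$$

We use the standard change of measure inequality [12, Lemma 1]. Suppose two models $P,P'$ differ only in arm $k$, whose two laws $\nu,\nu'$ are mutually absolutely continuous. If $T_k$ is the number of samples from that arm, then $E[T_k]\,\mathrm{KL}(\nu,\nu')\ge\mathrm{kl}(P(D),P'(D))$ for every event $D$ determined by the run.

*Proof. (Theorem 1).* Let arm 1 be uniform on $[1,2]$. Let arm $k\ne1$ be uniform on $[2,3]$ with probability $\lambda-\Delta_k$, and uniform on $[0,1]$ otherwise. Then $x^*=2-\lambda$, the gaps are as prescribed, and only arm 1 is ϵ-optimal.

Now raise the weight $\lambda-\Delta_k$ of a single arm $k$ to $\lambda$. The best quantile becomes 2, so arm 1 becomes bad. Taking $D$ to be the event that arm 1 is returned, we get

$$E[T_k]\,\mathrm{kl}(\lambda-\Delta_k,\lambda)\ge\mathrm{kl}(1-\delta,\delta)=(1-2\delta)\ln\frac{1-\delta}\delta\ge\frac12\ln\frac1{2.4\delta}.$$

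As in [4], the inequality $\ln x\le x-1$ gives $\mathrm{kl}(\lambda-\Delta_k,\lambda)\le\Delta_k^2/(\lambda(1-\lambda))$. Summing the resulting bounds on $E[T_k]$ proves Equation (2). □

## 4 Algorithms

We now analyze the two algorithms of [4]. Throughout, let

$$a\triangleq10\lambda/\epsilon^2>10,\qquad u\triangleq\ln(1/\delta)\ge1-\delta .$$

Given a parameter $L>0$, put

$$N_0\triangleq\lfloor3L/\lambda\rfloor+1,\qquad q_n\triangleq\lambda-\sqrt{3\lambda L/n}.$$

For $n\ge N_0$ we have $0<q_n<\lambda$. The *index* $V_k(n)$ is the $(\lfloor nq_n\rfloor+1)$-th largest of the first $n$ rewards of arm $k$.

### 4.1 The Max-Q Algorithm

The algorithm keeps sampling an arm of largest index, and stops when the selected arm already has enough samples.

**Algorithm 1** Max-Q [4]

1. Set $L=6\ln\big(|K|(1+au)\big)+u$.
2. Draw $N_0$ rewards from every arm. Let $C(k)$ denote the current number of samples of arm $k$.
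3. Select an arm $k$ maximizing $V_k(C(k))$, with any tie-breaking rule.
4. If $C(k)>aL$, return $k$. Otherwise draw one reward from $k$ and go to step 3.

**Theorem 2.** *Let $0<\epsilon<\lambda<1$ and $0<\delta<1$, and put*

$$H\triangleq\sum_{k\in K}\frac{10\lambda L}{\max(\epsilon,\Delta_k)^2}.$$

*Algorithm 1 is (ϵ, δ)-correct. In fact, with probability at least $1-\delta$ it returns an ϵ-optimal arm after at most $H+|K|$ samples. Moreover,*

$$E[T]\le H+|K|+1 \tag{3}$$

*whenever*

$$aL\le e^{L/2}. \tag{4}$$

*Condition (4) holds for every $\delta\le6/7$, and also for every $\delta\le1-\epsilon/(4\sqrt\lambda)$.*

Equation (3) is exactly the bound in [4, Theorem 2]. The proof there uses $|K|(aL+1)+1\le e^{(L-u)/3}$, which implies Condition (4).

Steps 1 and 2 below prove all the conclusions under Condition (4). Their only tool is the Chernoff bound, which is proved afterwards as Lemma 1. Step 3 checks the condition and deals with the remaining values of $\delta$, all of which exceed $6/7$.

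*Proof. (Theorem 2).* **Step 1: one event.** Let

$$n_k\triangleq\Big\lfloor\frac{10\lambda L}{\max(\epsilon,\Delta_k)^2}\Big\rfloor+1,\qquad N\triangleq\lfloor aL\rfloor+1 .$$

Then $2\le N_0\le n_k\le N$, and $n_k=N$ unless $k$ is bad. The algorithm stops when it selects an arm of count $N$, so no count exceeds $N$. Define

$$A\triangleq\{V_1(n)\ge x^*\text{ for all }N_0\le n\le N\},\qquad B\triangleq\{V_k(n_k)<x^*\text{ for all bad }k\}.$$

On $A\cap B$, a bad arm whose count has reached $n_k$ has a smaller index than arm 1 from then on. It is never selected again, so it is neither sampled further nor returned. Hence, on $A\cap B$, the output is ϵ-optimal and $T\le\sum_kn_k\le H+|K|$.

**Step 2: its probability.** Let $S_k(n)\sim\mathrm{Bin}(n,p_k)$ be the number of the first $n$ rewards of arm $k$ that are at least $x^*$. By the definition of the index,

$$V_k(n)\ge x^*\iff S_k(n)>nq_n. \tag{5}$$

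Raising $p_1$ only makes $A$ more likely, so in bounding $P(A)$ we may take $p_1=\lambda$. Lemma 1 then gives $P(V_1(n)<x^*)\le e^{-3L/2}$ for each of the at most $aL$ counts in the definition of $A$.

For a bad arm, $\Delta_k>\sqrt{10\lambda L/n_k}$. Since $\sqrt{10}-\sqrt3>\sqrt2$,

$$q_{n_k}-p_k=\Delta_k-\sqrt{3\lambda L/n_k}>\sqrt{2\lambda L/n_k},$$

and Lemma 1 gives $P(V_k(n_k)\ge x^*)\le e^{-L}$. Therefore

$$P(A^c)\le aLe^{-3L/2},\qquad P(B^c)\le(|K|-1)e^{-L}. \tag{6}$$

Assume Condition (4), and note that $e^L\ge|K|^6/\delta$. Then $A\cap B$ fails with probability at most $|K|e^{-L}\le\delta$, which is the first assertion. Since $T\le|K|N\le|K|+|K|aL$ always holds,

$$E[T]\le H+|K|+|K|aL\cdot|K|e^{-L}\le H+|K|+|K|^2e^{-L/2}\le H+|K|+1 .$$

**Step 3: δ close to 1.** Suppose Condition (4) fails. From $L\le\frac6e\,e^{L/6}$ and $e^{L/3}\ge4(1+au)^2$ we get

$$a>\frac{e^{L/2}}L\ge\frac{2e}3(1+au)^2\ge\frac74\max(4au,\;a^2u^2).$$

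Thus $1-\delta\le u<1/7$, and also $1-\delta\le u<0.76/\sqrt a<\epsilon/(4\sqrt\lambda)$. This proves the last sentence of the theorem. It remains to show that $P(A\cap B)\ge0.76/\sqrt a$.

Again take $p_1=\lambda$. The blocks $[r,2r]$ with $r=2^jN_0$ and $0\le j<\lfloor\log_2a\rfloor$ cover $[N_0,N]$, because $aN_0/2>3aL/2\ge N$. If $V_1(n)<x^*$ somewhere in $[r,2r]$, then by Equation (5) the centered walk $S_1(n)-\lambda n$ reaches absolute value $\sqrt{3\lambda rL}$ by time $2r$. By Kolmogorov's maximal inequality [5], and since $L>4$, this has probability at most

$$\frac{\mathrm{Var}\,S_1(2r)}{3\lambda rL}\le\frac2{3L}<\frac16 .$$

The event that $V_1(n)\ge x^*$ throughout a block is increasing in the independent indicators $\mathbf 1\{X_{1,i}\ge x^*\}$. Harris's inequality [8] states that an intersection of such events has probability at least the product of their probabilities. So $P(A)\ge(5/6)^{\log_2a}\ge1/\sqrt a$. Finally, $B$ is independent of $A$, and $P(B)\ge1-|K|^{-5}>0.76$ by Equation (6). □

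**Lemma 1.** *Let $S\sim\mathrm{Bin}(n,p)$, with $0\le p\le\lambda$ and $0<q\le\lambda$. The probability that $S\ge nq$ (if $q>p$), or that $S\le nq$ (if $q<p$), is at most $\exp\big(-n(p-q)^2/(2\lambda)\big)$.*

This is a form of the Chernoff–Hoeffding bound [9], and we include the usual argument.

*Proof.* The case $p=0$ is trivial. Otherwise, the probabilities under $p$ and under $q$ of a binary string with $s$ ones have ratio $(p/q)^s\big((1-p)/(1-q)\big)^{n-s}$. On the tail in question, this ratio is at most its value at $s=nq$, which is $e^{-n\,\mathrm{kl}(q,p)}$. Summing over strings bounds the tail probability by that value. Finally, $t(1-t)\le\lambda$ for $t$ between $p$ and $q$, so

$$\mathrm{kl}(q,p)=\int_q^p\frac{t-q}{t(1-t)}\,dt\ge\frac{(p-q)^2}{2\lambda}.\qquad\square$$

### 4.2 The Doubled Max-Q Algorithm

The second algorithm of [4] visits only the counts $2^iN_0$, which permits a smaller value of $L$.

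**Algorithm 2** Doubled Max-Q [4]

1. Set $L=6\ln(|K|y)+u$, where $y=\log_2(2au)$.
2. Run steps 2–4 of Algorithm 1, drawing $C(k)$ rewards instead of one in step 4.

This value of $L$ is undefined when $\delta$ is close enough to 1. We treat only $\delta\le6/7$, where $u\ge1/7$ and $y>1$.

**Theorem 3.** *For $0<\epsilon<\lambda<1$ and $0<\delta\le6/7$, Algorithm 2 is (ϵ, δ)-correct, and*

$$E[T]\le\Big(1+\frac\delta{|K|^4}\Big)H_D,\qquad\text{where}\quad H_D\triangleq\sum_{k\in K}\frac{20\lambda L}{\max(\epsilon,\Delta_k)^2}. \tag{7}$$

The bound stated in [4, Theorem 3] is $H_D+|K|+1$. Example 2 shows that it can fail even for $\delta=1/4$. The extra factor in Equation (7) is less than $17/16$.

*Proof.* Let $n_k$ be the first count $2^iN_0$ exceeding $10\lambda L/\max(\epsilon,\Delta_k)^2$, and let $N=n_1$. Each of these thresholds is at least $10L/\lambda\ge N_0$, so $\sum_kn_k\le H_D$ and $N\le2aL$.

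Define $A$ and $B$ as before, restricting $A$ to the counts $2^iN_0\le N$. The number of these counts is at most

$$\log_2(2a)\le y+3\le8y^3\le e^{L/2}.$$

Steps 1 and 2 therefore apply. Outside an event of probability at most $|K|e^{-L}\le\delta|K|^{-5}$, the output is ϵ-optimal and $T\le H_D$. On that event, $T\le|K|N\le|K|H_D$. Taking expectations gives Equation (7). □

## 5 Counterexamples

We now show that neither expectation bound holds exactly as stated in [4]. The cause is that a rare underestimate of the best arm can be expensive. This obstacle to bounds in expectation is known for elimination algorithms [2, 16].

Both examples have $\lambda=1/2$ and two arms. Arm 1 pays 0 or 2 with equal probability, and arm 2 always pays 1. Thus $x^*=2$, $\Delta_1=0$ and $\Delta_2=1/2$. Either algorithm selects arm 1 as long as its index is 2. If that index drops to 0, arm 2 is selected until the algorithm stops.

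**Example 1** (Equation (3) needs a condition). For each $\epsilon$, choose $\delta\in(0,1)$ so that $L=20$ in Algorithm 1. This is possible because $L$ increases continuously with $u$ from $6\ln2$ to infinity. Here $1-\delta=O(\epsilon^2)$, and the right side of Equation (3) is at most $N+403$.

By Equation (5), the first count at which the index of arm 1 equals 0 is

$$\tau=\min\{n\ge121: S_1(n)\le n/2-\sqrt{30n}\},$$

which does not depend on $\epsilon$. The law of the iterated logarithm [5] gives $\liminf_n (S_1(n)-n/2)/\sqrt n=-\infty$, so $\tau<\infty$ almost surely. However, $E[\tau]=\infty$. Otherwise Wald's identity would give $E[S_1(\tau)-\tau/2]=0$, although this variable is strictly negative.

We always have $T\ge N$, and $T=N+\tau$ when $\tau\le N$. By monotone convergence,

$$E[T]-N\ge E\big[\tau\mathbf 1\{\tau\le N\}\big]\to\infty\qquad\text{as }\epsilon\to0 .$$

So Equation (3) fails for all small $\epsilon$ with this choice of $\delta$.

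**Example 2** (The doubled bound needs a correction). Run Algorithm 2 with $\delta=1/4$. As $a\to\infty$, we have $L\to\infty$ and $L=O(\ln\ln a)$. The ratio $aL/N_0$ tends to infinity and is continuous in $a$ apart from downward jumps. Hence it equals a power of 2 for arbitrarily large values of $a$. For these values put $M=aL$. The stopping count is then $2M$, and

$$H_D+|K|+1=2M+40L+3 .$$

The proof of Theorem 3 gives $P(A^c)\le1/4$. So, with probability at least $1/2-1/4$, we have $S_1(M)\le M/2$ and the index of arm 1 equals 2 at every count $2^iN_0\le M$.

Independently, consider the event $S_1(2M)-S_1(M)\le M/2-\sqrt{3ML}$. This is a deviation of $z=\sqrt{12L}$ standard deviations. When $z\to\infty$ and $z=o(M^{1/6})$, the binomial tail is asymptotic to the normal tail [7, Section VII.6]. The event therefore has probability at least $e^{-7L}$ for large $a$.

If both events occur, the index of arm 1 first drops at count $2M$, and $T=4M$. Since $T\ge2M$ always holds,

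$$E[T]\ge2M+\tfrac12Me^{-7L}.$$

This exceeds $2M+40L+3$ for large $a$, because $M\ge a$ while $e^{7L}$ is bounded by a power of $\ln a$.

## 6 Conclusion

One event and one binomial tail bound give both the correctness and the sample complexity of Max-Q, with the original constants. Correctness extends to every $\delta\in(0,1)$, whereas the bound in expectation does not. The same argument covers Doubled Max-Q, whose bound in expectation needs a small correction.

It remains to find how close $\delta$ may be to 1 in Equation (3). For $\lambda=1/2$, the bound holds when $1-\delta\ge\epsilon/2$, and it can fail when $1-\delta$ is of order $\epsilon^2$.
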